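\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ftrue}{f^\star}
\newcommand{\fhat}{\hat f}

\begin{document}

\title{On posterior spread and posterior error under local prior support conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prior with enough mass near the true density can still have an inconsistent posterior. We show that such a posterior is unlikely to be both concentrated and wrong, provided that the first two moments of the log-likelihood ratio are bounded, over the model, by a multiple of the squared Hellinger distance. With high probability, the distance from a posterior draw to the truth is then at most $1+\eta$ times its distance to a second draw, plus a multiple of the local prior mass rate. No entropy, sieve or testing condition is assumed. In Gaussian regression with known variance, a sharper statement holds under local support alone. For arbitrary densities the statement is false, but the mean-square posterior error is still equivalent, up to the local rate, to the expected effect of one observation on the posterior. Finally, we construct a prior on nearly uniform densities, with an atom at the truth, whose predictive density has error at least $n^{-1/3}(\log n)^{-6}$ along a subsequence, almost surely.

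\medskip

\emph{Keywords and phrases:} Credible set; density estimation; Hellinger distance; leave-one-out stability; predictive density.
\end{abstract}

\section{Introduction}

General theorems on posterior convergence have two kinds of hypotheses. A local condition asks for prior mass $e^{-Cn\eps_n^2}$ near the true density $\ftrue$, and a global condition limits the complexity of the rest of the prior; see Schwartz (1965), Ghosal et al.\ (2000), Shen and Wasserman (2001), and Walker et al.\ (2007). The global condition cannot simply be dropped (Barron et al., 1999), unless the likelihood is raised to a fractional power (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019). Martin et al.\ (2012) asked what the local condition alone says about the ordinary posterior. They considered a set, fixed in advance, on which the restricted predictive densities stay away from $\ftrue$, and showed that it gets vanishing posterior mass. They suggested that the posterior therefore still behaves well. They also argued heuristically that the predictive density converges at the local rate $\eps_n$.

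The difficulty with the first suggestion is that the data may select one of infinitely many such sets. Entropy conditions pay for this selection with a union bound. Our main result, Theorem~\ref{thm:main} in Section~\ref{S:main}, bounds the posterior masses of all these sets simultaneously, at distances down to a multiple of $\eps_n$, whatever their number. It has one side condition: on each set, the first two moments of the log-likelihood ratio must be at most a multiple of the squared distance.

Section~\ref{S:spread} draws the consequences for models in which these moments are bounded by a multiple of the squared Hellinger distance $H^2$, as they are when $\ftrue/f$ is uniformly bounded. If $f$ and $f'$ are independent posterior draws, then for each $\eta>0$,
\[ H(\ftrue,f)\le(1+\eta)H(f,f')+O_P(\eps_n). \]
So the posterior converges to $\ftrue$ at a rate $\rho_n\ge\eps_n$ if and only if its own spread shrinks at that rate. Also, credible balls of any fixed level cover $\ftrue$ after a corresponding enlargement. Some condition on the densities is needed for this. Section~\ref{S:loo} gives a characterization for arbitrary densities, in mean square, with leave-one-out stability in place of spread. Section~\ref{S:gauss} treats Gaussian regression with known variance, where the local condition alone yields an approximate Pythagorean identity. Section~\ref{S:pred} shows that the heuristic about the predictive density fails, even in probability and even for densities close to uniform.

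The closest earlier result on coverage appears to be that of Kleijn (2021). He turns enlarged credible sets into confidence sets using only prior mass, but needs credible levels that tend to one at a speed tied to that mass, typically exponentially. Results at fixed levels, such as those of Szab\'o et al.\ (2015), use the structure of particular priors. Barron (1988) characterizes exponentially fast consistency through tests and sieves. Bariletto and Walker (2025, 2026) relate inconsistency to posterior mass on densities with exponentially large likelihood ratios.

\section{Density estimation under local prior support}
\label{S:setup}

Let $Y_1,Y_2,\ldots$ be independent, with density $\ftrue$ relative to a $\sigma$-finite measure on a standard Borel space. Let $\Pi$ be a prior on densities, with $(f,y)\mapsto f(y)$ measurable. Put
\[ R_n(f)=\prod_{i=1}^n\frac{f(Y_i)}{\ftrue(Y_i)},\qquad I_n=\int R_n(f)\,\Pi(df),\qquad \Pi_n(df)=\frac{R_n(f)\,\Pi(df)}{I_n}. \]
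The predictive density is $\fhat_n=\int f\,\Pi_n(df)$. For a set $A$ with $\Pi_n(A)>0$, its restricted version is $\fhat_n^A=\int f\,\Pi_n(df\mid A)$. Write
\[ H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad K(f,g)=\int f\log\frac fg,\qquad V(f,g)=\int f\Bigl(\log\frac fg\Bigr)^2, \]
and use the same letters for probability measures. Recall that $H^2$ is convex, that $H^2\le K$, and that the total variation distance is at most $\min\{H,(K/2)^{1/2}\}$.

The local support condition is
\begin{equation}
\label{eq:local}
\Pi\{f:K(\ftrue,f)\le\eps_n^2\}\ge e^{-Cn\eps_n^2},
\end{equation}
where $C,\eps_n>0$. Our finite-sample bounds need it only at the sample size in question. It holds for some $\eps_n\to0$ whenever $\ftrue$ is in the Kullback--Leibler support of $\Pi$. Restricting the prior to the set in \eqref{eq:local} and applying Jensen's inequality, as in Martin et al.\ (2012, Lemma~1), gives
\begin{equation}
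\label{eq:denominator}
-\E\log I_N\le Cn\eps_n^2+N\eps_n^2\le(C+1)N\eps_n^2,\qquad N\ge n.
\end{equation}
In particular, all the posteriors are well defined almost surely.

The first lemma says that, given a posterior draw $f$, a small block of the data looks like a sample from $f$, whether or not $f$ is close to $\ftrue$. Comparison with the Bayesian joint law is the planting device of Achlioptas and Coja-Oghlan (2008). The splitting of the divergence over blocks follows Csisz\'ar (1984).

\begin{lemma}
\label{lem:block}
Assume \eqref{eq:local}, and let $N\ge n$ and $1\le m\le N$. Draw $f$ from $\Pi_N$, and let $Q_N=\E\Pi_N$ be its marginal law. Let $J$ be the joint law of $f$ and any $m$ specified observations among $Y_1,\ldots,Y_N$. Let $J'$ be the joint law of $f\sim Q_N$ and an independent sample of size $m$ from the density $f$. Then
\[ K(J,J')\le\frac{(C+1)N\eps_n^2}{\lfloor N/m\rfloor}\le2(C+1)m\eps_n^2. \]
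\end{lemma}

\begin{proof}
Let $Q$ be the law of $(f,Y_1,\ldots,Y_N)$. Let $P$ be the law under which $f\sim\Pi$ and the data are sampled from $f$. Then $dQ/dP=1/I_N$ holds $Q$-almost surely, so the chain rule gives
\[ -\E\log I_N=K(Q,P)\ge\int K\{Q(\cdot\mid f),f^{\otimes N}\}\,Q_N(df). \]
Divergence from a product measure is superadditive over disjoint blocks of coordinates, and $Q(\cdot\mid f)$ is exchangeable. Hence the right side is at least $\lfloor N/m\rfloor K(J,J')$. Now use \eqref{eq:denominator}.
\end{proof}

\section{Uniform posterior bounds away from $\ftrue$}
\label{S:main}

To test a set selected by $Y_1,\ldots,Y_n$, we use the next $m$ observations. For this we need the posterior at time $n$ to predict that whole block well. Write
\[ p_f=f^{\otimes m},\qquad p^\star=(\ftrue)^{\otimes m},\qquad \hat p=\int p_f\,\Pi_n(df). \]
The next proof combines Lemma~\ref{lem:block} with a truncated form of the harmonic mean identity used in cross-validation (Gelfand and Dey, 1994).

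\begin{lemma}
\label{lem:predict}
Assume \eqref{eq:local}. Suppose that $B\ge1$ and that $\int p^\star1\{p^\star>Bp_f\}\le\tau$ for $\Pi$-almost all $f$. Then
\[ \E H^2(p^\star,\hat p)\le6\tau+2B\eps_n\{(C+1)m\}^{1/2}. \]
\end{lemma}

\begin{proof}
Put $N=n+m$ and $b=B\eps_n\{(C+1)m\}^{1/2}$. Let $\psi_f=(p^\star/p_f)1\{p^\star\le Bp_f\}$, with $\psi_f=0$ where $p_f=0$. Then $0\le\psi_f\le B$ and $\int\psi_fp_f\le1$. By Lemma~\ref{lem:block} and Pinsker's inequality,
\[ \E\int\psi_f(Y_{n+1},\ldots,Y_N)\,\Pi_N(df)\le1+b. \]
When the last $m$ observations equal $y$, we have $\Pi_N(df)=p_f(y)\Pi_n(df)/\hat p(y)$. So the left side equals $\E\int p^\star g/\hat p$, where
\[ g=\int p^\star1\{p^\star\le Bp_f\}\,\Pi_n(df). \]
Note that $g\le p^\star$, $g\le B\hat p$ and $\int g\ge1-\tau$. Therefore
\[ \E H^2(g,\hat p)\le\E\int\frac{(g-\hat p)^2}{\hat p}\le\E\int\frac{p^\star g}{\hat p}-2(1-\tau)+1\le2\tau+b. \]
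Also $H^2(p^\star,g)\le\int(p^\star-g)\le\tau$. The triangle inequality completes the proof.
\end{proof}

In the main result, the supremum over sets is inside the expectation. Expectations of such suprema are outer expectations.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:local}, and let $L\ge1$ and $M\ge16$. Let $\mathcal A_n$ be the data-dependent class of all measurable sets $A$ with $\Pi_n(A)>0$ such that
\[ H(\ftrue,\fhat_n^A)\ge M\eps_n\quad\text{and}\quad\sup_{f\in A}\{K(\ftrue,f)\vee V(\ftrue,f)\}\le LH^2(\ftrue,\fhat_n^A). \]
Then, for a constant $c$ depending only on $C$ and $L$,
\[ \E\sup_{A\in\mathcal A_n}\Pi_n(A)^2\le c\,\frac{\log\log M}{\log M}. \]
\end{theorem}

\begin{proof}
By enlarging $c$, we may assume that $M$ is large in terms of $L$. Consider the integers $j\ge\lfloor\log M\rfloor$ for which $d_j=e^j\eps_n\le\sqrt2$. For each of them, put
\[ S_j=\{K(\ftrue,f)\le\eps_n^2\}\cup\{K(\ftrue,f)\vee V(\ftrue,f)\le e^2Ld_j^2\},\qquad m_j=\lceil98d_j^{-2}\log j\rceil. \]
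Then $m_jd_j^2\le100\log j$. The prior $\Pi(\cdot\mid S_j)$ does not depend on the data and satisfies \eqref{eq:local}. Let $\hat p_j$ be its predictive density for $m_j$ further observations, and let $X_j=H(p^\star,\hat p_j)$.

\emph{Step 1: each $X_j$ is small.} Apply Lemma~\ref{lem:predict} to this prior with $B=e^{j/2}$. For $f$ in the first part of $S_j$, the set $\{p^\star>Bp_f\}$ has $p^\star$-probability at most twice the total variation distance between $p^\star$ and $p_f$. This is at most $(2m_j\eps_n^2)^{1/2}$. For $f$ in the second part, $\log(p^\star/p_f)$ has mean and variance at most $v=100e^2L\log j\le j/4$ under $p^\star$. By Chebyshev's inequality, the same set then has probability at most $16v/j^2$. Since $m_j\eps_n^2\le100e^{-2j}\log j$, the lemma gives
\begin{equation}
\label{eq:Xj}
\E X_j^2\le c_1j^{-2}\log j,\qquad c_1=c_1(C,L).
\end{equation}

\emph{Step 2: passing to a half-space.} Fix the data and a set $A\in\mathcal A_n$. Put $g=\fhat_n^A$ and $t=H(\ftrue,g)$, and define
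\[ \varphi=\frac{g-\ftrue}{g+\ftrue},\qquad T(f)=\int\varphi\,(f-\ftrue), \]
with $0/0=0$. Then $|\varphi|\le1$, $t^2\le T(g)\le2t^2$ and $\int\varphi^2\ftrue\le T(g)$. For any density $f$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:linear}
|T(f)|\le H(\ftrue,f)\,\bigl\|\varphi\,(\sqrt f+\sqrt{\ftrue})\bigr\|_2\le H(\ftrue,f)\{H(\ftrue,f)+3t\}.
\end{equation}
On $A$ we have $H^2(\ftrue,f)\le Lt^2$, and so $|T(f)|\le4Lt^2$. The mean of $T$ under $\Pi_n(\cdot\mid A)$ is $T(g)\ge t^2$. Hence the set $A'=\{f\in A:T(f)\ge t^2/2\}$ satisfies
\[ \Pi_n(A')\ge\Pi_n(A)/(8L). \]
Every mixture of densities in $A'$ has $T\ge t^2/2$. By \eqref{eq:linear}, it lies at Hellinger distance at least $t/7$ from $\ftrue$.

\emph{Step 3: testing with future observations.} Choose $j$ with $d_j\le t<ed_j$, so that $A'\subseteq S_j$. Let $p'=\int f^{\otimes m_j}\,\Pi_n(df\mid A')$. Each successive conditional density of $p'$ is a mixture over $A'$. Integrating out one coordinate at a time, as in Walker (2004), we get
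\[ \int\min(p^\star,p')\le\int(p^\star p')^{1/2}\le(1-d_j^2/98)^{m_j}\le1/j. \]
So the set $G=\{p'>p^\star\}$ satisfies $\int_Gp^\star+\int_{G^c}p'\le1/j$. Since $\hat p_j\ge\Pi_n(A')\,p'$,
\[ X_j\ge\int_G(\hat p_j-p^\star)\ge\Pi_n(A')-1/j. \]

The variables $X_j$ do not depend on $A$. We have therefore shown that
\[ \sup_{A\in\mathcal A_n}\Pi_n(A)^2\le128L^2\sum_j(X_j^2+j^{-2}). \]
Take expectations and sum \eqref{eq:Xj} over $j\ge\lfloor\log M\rfloor$.
\end{proof}

Proposition~2 of Martin et al.\ (2012) concerns one deterministic sequence of sets, and requires separation of larger order than $n^{-1/4}$ on average over all earlier sample sizes. At the price of the bound on $K$ and $V$, Theorem~\ref{thm:main} covers all sets at once, uses only the current restricted predictive density, and works down to the local rate.

\section{Convergence rates from posterior spread}
\label{S:spread}

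Suppose now that, for a constant $L_0\ge1$,
\begin{equation}
\label{eq:moment}
K(\ftrue,f)\vee V(\ftrue,f)\le L_0\{H^2(\ftrue,f)+\eps_n^2\}\quad\text{for $\Pi$-almost all $f$}.
\end{equation}
This condition concerns one density at a time, and it allows models of infinite metric entropy. It holds with $L_0=4B$ if $\ftrue\le Bf$ throughout the model. It also holds in random-design logistic regression, and in random-design Gaussian regression with known variance, when the true and candidate regression functions are uniformly bounded.

\begin{corollary}
\label{cor:spread}
Assume \eqref{eq:local} and \eqref{eq:moment}, and let $0<\eta\le1$. There is a function $\omega$, depending only on $(C,L_0,\eta)$, with $\omega(M)\to0$ as $M\to\infty$, for which the following hold.
\begin{enumerate}
\item[(a)] Let $0<\alpha\le1$. With probability at least $1-\omega(M)/\alpha$, every ball $\{f:H(g,f)\le\rho\}$ of posterior probability at least $\alpha$ satisfies
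\[ H(\ftrue,g)\le(1+\eta)\rho+M\eps_n. \]
\item[(b)] If $f$ and $f'$ are independent draws from $\Pi_n$, then
\[ \prob\{H(\ftrue,f)>(1+\eta)H(f,f')+M\eps_n\}\le\omega(M). \]
\item[(c)] If the assumptions hold for all large $n$ and $\rho_n\ge\eps_n$, then $H(\ftrue,f)=O_P(\rho_n)$ if and only if $H(f,f')=O_P(\rho_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $M\ge16$. Call a ball bad if its center $g$ and radius $\rho$ violate the inequality in (a). Let $A$ be a bad ball of positive posterior mass, with the null set in \eqref{eq:moment} removed. By convexity, $\fhat_n^A$ lies in the ball, so $t=H(\ftrue,\fhat_n^A)\ge\eta\rho+M\eps_n$. Every $f\in A$ has $H(\ftrue,f)\le t+2\rho\le3t/\eta$. Thus $A\in\mathcal A_n$ with $L=10L_0/\eta^2$. By Theorem~\ref{thm:main}, the supremum of the posterior masses of bad balls has expectation at most
\[ \omega(M)=(c\log\log M/\log M)^{1/2}. \]
Markov's inequality gives (a). For (b), condition on the data and on $f$. The event then says that $f'$ lies in an increasing union of bad balls centered at $f$. Part (c) follows from (b) and the triangle inequality.
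\end{proof}

The statement $H(\ftrue,f)=O_P(\rho_n)$ is the usual definition of a posterior convergence rate. So, under \eqref{eq:moment}, part (c) replaces the global conditions with a necessary and sufficient one, stated in terms of posterior draws only. Part (a) is uniform over any class of true densities on which the assumptions hold with the same $C$, $L_0$ and $\eps_n$. It does not give adaptive confidence sets, because the enlargement involves $\eps_n$. That term cannot be omitted, as a point-mass prior close to $\ftrue$ shows.

The next example shows that \eqref{eq:moment} does not imply consistency, and that it cannot be dropped from the corollary. It adapts the construction of Barron et al.\ (1999). The second version uses the limited independence of polynomial values (Joffe, 1974).

\begin{example}
\label{ex:holes}
Let $\ftrue\equiv1$ on $[0,1]$, and let $\Pi=\sum_{k\ge0}w_k\Pi^k$ with $w_k=1/(e\,k!)$. Under $\Pi^0$, take $f(y)=1+\theta\,\mathrm{sign}(y-1/2)$ with $\theta$ uniform on $[-1/2,1/2]$. This component ensures \eqref{eq:local} with $\eps_n^2=n^{-1}\log n$ for $n\ge2$. For $k\ge1$, given an integer $n_k$, choose a prime $q\ge kn_k^2$ and define $\Pi^k$ in one of two ways.
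\begin{enumerate}
\item[(i)] Index $2q$ equal cells by $(x,u)\in\mathbb Z_q\times\{\pm1\}$. Take $f=1+\sigma_xu/2$, with independent uniform signs $\sigma_x$.
\item[(ii)] Index $q^2$ equal cells by $(x,u)\in\mathbb Z_q^2$. Take $f=q\,1\{u=\pi(x)\}$, with $\pi$ a uniformly chosen polynomial over $\mathbb Z_q$ of degree less than $n_k$.
\end{enumerate}
With probability at least $1-1/k$, the first $n_k$ observations have distinct labels $x$. In that case $\int R_{n_k}\,d\Pi^k=1$ in both versions, and in (ii) exactly one polynomial fits the data. For each fixed $i$, we have $\int R_n\,d\Pi^i\to0$ in probability. We can therefore choose the $n_k$ inductively so that the components $i<k$ contribute at most $w_k/k$ to $I_{n_k}$, with probability at least $1-1/k$. The components $i>k$ contribute at most $w_k/k$ in expectation. Hence the posterior weight of $\Pi^k$ at time $n_k$ tends to one in probability.

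In version (i), condition \eqref{eq:moment} holds and the posterior is inconsistent. In version (ii), almost all posterior mass at time $n_k$ lies on a single density, whose distance from $\ftrue$ tends to $\sqrt2$.
\end{example}

\section{Convergence rates from leave-one-out stability}
\label{S:loo}

In Example~\ref{ex:holes}(ii), deleting one observation destroys the concentration. This suggests a measure of spread that works for arbitrary densities. Define
\[ r_n^2=\E\int H^2(\ftrue,f)\,\Pi_n(df),\qquad s_n^2=\E H^2(\Pi_n,\Pi_{n-1}). \]
Stability is known to characterize consistency of empirical risk minimization for bounded losses (Mukherjee et al., 2006). Bu et al.\ (2020) bound generalization error through the joint law of an algorithm's output and one observation. Lemma~\ref{lem:block} gives a counterpart for posteriors that needs no moment assumption.

\begin{theorem}
\label{thm:loo}
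For every prior satisfying \eqref{eq:local},
\[ s_n\le\sqrt2\,r_{n-1}\quad\text{and}\quad\max(r_{n-1},r_n)\le\sqrt2\,\{s_n+(C+1)^{1/2}\eps_n\}. \]
In particular, if $\ftrue$ is in the Kullback--Leibler support of $\Pi$, then the posterior is Hellinger consistent in probability if and only if $H(\Pi_n,\Pi_{n-1})\to0$ in probability.
\end{theorem}

\begin{proof}
Let $u(f)=\{f(Y_n)/\ftrue(Y_n)\}^{1/2}$, and let $\vartheta\in[0,\pi/2]$ be the angle between $u$ and $1$ in $L^2(\Pi_{n-1})$. Then
\[ H^2(\Pi_n,\Pi_{n-1})=2(1-\cos\vartheta)\le2\sin^2\vartheta\le2\int(u-1)^2\,d\Pi_{n-1}. \]
Taking expectations gives the first inequality.

For the second, take $J$ and $J'$ from Lemma~\ref{lem:block}, with $N=n$ and the single observation $Y_n$. Then $H(J,J')\le(C+1)^{1/2}\eps_n$. Let $J''=Q_{n-1}\times\ftrue$, which is the law of $(f,Y_n)$ when $f$ is drawn from $\Pi_{n-1}$. Marginalization does not increase Hellinger distance, so $H(J,J'')\le s_n$. Let $q_k=dQ_k/d\Pi$ and $a(f)=1-H^2(\ftrue,f)/2$. For $k=n-1$ and $k=n$, completing the square gives
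\[ H^2(J',J'')=\int\{q_n+q_{n-1}-2a\,(q_nq_{n-1})^{1/2}\}\,d\Pi\ge\int(1-a^2)\,q_k\,d\Pi\ge r_k^2/2. \]
The triangle inequality proves the bound. The last assertion follows because $H$ is bounded.
\end{proof}

Let $\Pi_{-i}$ and $\fhat_{-i}$ be the posterior and predictive density computed without $Y_i$. The effective number of parameters of Vehtari et al.\ (2017) is
\[ p_{\rm loo}=\sum_{i=1}^n\log\{\fhat_n(Y_i)/\fhat_{-i}(Y_i)\}. \]
By Jensen's inequality, its $i$th term is at least $K(\Pi_n,\Pi_{-i})$. Hence $ns_n^2\le\E p_{\rm loo}$, and \eqref{eq:local} alone implies
\[ r_n^2\le4\{(C+1)\eps_n^2+n^{-1}\E p_{\rm loo}\}. \]
The expectation of this routine diagnostic can thus take the place of metric entropy in a rate theorem.

\section{Gaussian regression}
\label{S:gauss}

Let $Y$ be normal in $\mathbb R^n$, with mean $\theta^\star$ and identity covariance. This is regression with a fixed design and known variance. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n=n^{-1/2}|\cdot|$. Here Corollary~\ref{cor:spread}(b) has a sharper form, with no boundedness assumption. The proof uses two devices from spin glass theory, Gaussian integration by parts and positivity of the overlap between two draws; see Talagrand (2011).

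\begin{theorem}
\label{thm:gauss}
Let $\Pi$ be any prior on $\mathbb R^n$ with $\Pi\{\|\theta-\theta^\star\|_n\le\eps_n\}\ge e^{-Cn\eps_n^2}$, where $n\eps_n^2\ge1$. Then independent posterior draws $\theta$ and $\theta'$ satisfy
\[ \E\Bigl|\,\|\theta-\theta'\|_n-\bigl(\|\theta-\theta^\star\|_n^2+\|\theta'-\theta^\star\|_n^2\bigr)^{1/2}\Bigr|\le17(C+2)^{1/2}\eps_n. \]
\end{theorem}

\begin{proof}
Translate so that $\theta^\star=0$. Put
\[ I(y)=\int e^{\theta\cdot y-|\theta|^2/2}\,\Pi(d\theta),\qquad D=-\E\log I(Y),\qquad b^2=(C+2)n\eps_n^2. \]
As in \eqref{eq:denominator}, $D+1\le b^2$. Let $Q$ be the law of $(\theta,Y)$, and let $P$ be the Bayesian joint law, so that $K(Q,P)=D$. We use the inequality $\E_QT\le D+\log\E_Pe^T$. Taking $T=|Y-\theta|^2/4$ shows that $\E|\theta|^2<\infty$.

Under $Q$, the conditional density of $Y$ given $\theta$ is proportional to $e^{-|y-\theta|^2/2}/I(y)$. Its logarithmic gradient is $\theta-y-\hat\theta(y)$, where $\hat\theta=\nabla\log I$ is the posterior mean. For almost every $\theta$ this gradient is integrable, and so it has conditional mean zero. With $\xi=\theta\cdot\theta'$, it follows that
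\[ \E\frac{\xi}{|\theta|+b}=\E\frac{\theta\cdot(\theta-Y)}{|\theta|+b}\le(2D)^{1/2}. \]
The last step holds because, under $P$ and given $\theta$, the middle ratio is centered normal with variance at most one.

Next we bound the negative part $\xi_-$. The variable $U=I(Y)^2\,\E(e^{-\xi}\mid Y)$ has mean one, by Fubini's theorem. By Jensen's inequality,
\[ \E(\xi_-\mid Y)\le\log\{1+U/I(Y)^2\}\le\log(1+U)+2\{\log I(Y)\}_-. \]
Since $\E\{\log I(Y)\}_+\le\E I(Y)=1$, we get $\E\xi_-\le\log2+2(D+1)\le3b^2$. Consequently
\[ \E\frac{|\xi|}{|\theta|+b}\le\sqrt2\,b+6b\le8b. \]
Finally, put $X=|\theta-\theta'|$ and $S=(|\theta|^2+|\theta'|^2)^{1/2}$. Then
\[ |X-S|=\frac{2|\xi|+b|X-S|}{X+S+b}\le\frac{2|\xi|}{|\theta|+b}+b. \]
Take expectations and divide by $\sqrt n$.
\end{proof}

A point-mass prior at distance $\eps_n$ from $\theta^\star$ shows that the order of the bound is optimal.

\section{Rates for the predictive density}
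\label{S:pred}

We return to density estimation. Under \eqref{eq:local}, the Ces\`aro average of the predictive densities has Hellinger error $O_P(\eps_n)$. Barron (1987) and Gr\"unwald and Kot{\l}owski (2011) asked whether such averaging can be removed from bounds on expected risk. The heuristic of Martin et al.\ (2012) concerns convergence in probability, so it cannot be refuted by large errors on rare samples. We show that it fails under very favorable assumptions, for a prior built around $\ftrue$.

\begin{theorem}
\label{thm:pred}
Let $\ftrue\equiv1$ on $[0,1]$, and let $0<\gamma<1$. There is a prior on densities with values in $[1-\gamma,1+\gamma]$, with $\Pi(\{\ftrue\})=1/2$, such that almost surely
\[ H(\ftrue,\fhat_n)\ge n^{-1/3}(\log n)^{-6}\quad\text{for all sufficiently large $n$ of the form $2^k$}. \]
\end{theorem}

This prior satisfies \eqref{eq:local} with $\eps_n=n^{-1/2}$. Its building block is the dilute spin glass of Viana and Bray (1985) near its critical point. The window of width $n^{-1/3}$ and the recursion on the number of spins are modeled on the analysis of the Sherrington--Kirkpatrick model (Talagrand, 2011). Give the set $\{1,\ldots,d\}^2\times\{\pm1\}$ its uniform probability measure, and consider the densities
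\begin{equation}
\label{eq:spin}
f_x(u,v,s)=1+\gamma sx_ux_v,\qquad x\text{ uniform on }\{\pm1\}^d.
\end{equation}
Constants in this section depend only on $\gamma$.

\begin{lemma}
\label{lem:spin}
There is $c>0$ with the following property. For all large $n$, there are $d$ and $z>0$ such that, under the prior \eqref{eq:spin} and with uniform data,
\[ \prob\bigl\{I_n\ge z,\ \|\fhat_n-1\|_2^2\ge cn^{-2/3}(\log n)^{-1/3}\bigr\}\ge\frac{c}{z(\log n)^2}. \]
\end{lemma}

\begin{proof}
Put
\[ \delta=(n^{-1}\log n)^{1/3},\qquad d=\Bigl\lceil\frac{2\gamma^2n}{1-\delta}\Bigr\rceil,\qquad\lambda=\frac{1-2\delta}{2\gamma^2d}. \]
Besides the model in the statement, consider for $d/2\le j\le d$ the model with $j$ spins and a Poisson number of observations with mean $\lambda j^2$. Put $t_j=2\lambda\gamma^2j$. In each model, write $I$ for the integrated likelihood ratio. Write $\bar\prob$ and $\bar\E$ for the Bayesian law, under which $x^0$ is uniform and the data come from $f_{x^0}$. On the data, $d\bar\prob=I\,d\prob$. Let $x^1,x^2$ be independent posterior draws, and let $\xi_{ab}=j^{-1}x^a\cdot x^b$, with $j=d$ in the model of the statement. Under $\bar\prob$, the vectors $x^0,x^1,x^2$ are conditionally independent and identically distributed given the data.

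\emph{Step 1: an upper bound on the overlap.} Fix two spin vectors with overlap $\xi$. In every one of these models, the product of their likelihood ratios has $\prob$-expectation at most $\exp\{(1-\delta)j\xi^2/2\}$. For independent uniform spin vectors, $\exp(\beta j\xi^2/2)$ has mean at most $(1-\beta)^{-1/2}$ when $0\le\beta<1$. Hence $\E I^2\le\delta^{-1/2}$. Splitting according to whether $I<n^{-3}$, and taking $\beta=1-\delta/2$, we also get
\begin{equation}
\label{eq:overlap}
\bar\prob(|\xi_{01}|>\kappa\delta)\le n^{-3}+n^3(2/\delta)^{1/2}e^{-j\kappa^2\delta^3/4}\le2n^{-3}
\end{equation}
for a sufficiently large constant $\kappa$.

\emph{Step 2: a lower bound on its second moment.} In the Poisson model with $j$ spins, let $m_{uv}$ be the posterior mean of $x_ux_v$, and put
\[ q_j=\bar\E\xi_{01}^2=j^{-2}\sum_{u,v}\bar\E m_{uv}^2\ge1/j. \]
By \eqref{eq:overlap}, $\bar\E|\xi_{01}|^3\le(\kappa+1)\delta q_j$ for large $n$. Now add spin $j+1$ and the observations that involve it. The number of observations joining it to an old spin is Poisson with mean $2\lambda j$. Let $v_e$ and $s_e$ be their old endpoints and their signs. For an independent uniform index $w\le j$, put $T=\gamma\sum_es_em_{v_ew}$. The formulas for the mean and variance of a Poisson sum give
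\[ \bar\E(x^0_{j+1}x^0_wT)=t_jq_j,\qquad\bar\E T^2=t_jq_j+t_j^2\,\bar\E(\xi_{01}\xi_{02}\xi_{12}). \]
Let $m'$ be the posterior mean of $x_{j+1}x_w$ in the enlarged model. Since $(m')^2\ge2m'T-T^2$, H\"older's inequality yields
\[ \bar\E(m')^2\ge t_jq_j-\bar\E|\xi_{01}|^3. \]
For $d-\lceil1/\delta\rceil\le j<d$ we have $t_j\ge1-3\delta$. By symmetry among the spins,
\[ q_{j+1}=\frac1{j+1}+\frac j{j+1}\,\bar\E(m')^2\ge\frac1d+\{1-(\kappa+5)\delta\}q_j. \]
Iterating $\lceil1/\delta\rceil$ times gives $q_d\ge c_1/(n\delta)=c_1\delta^2/\log n$.

\emph{Step 3: returning to $n$ uniform observations.} In the model of the statement, let $W=d^{-2}\sum_{u,v}m_{uv}^2$. Then $\|\fhat_n-1\|_2^2=\gamma^2W$, and $W$ is the conditional mean of $\xi_{12}^2$ given the data. For fixed $d$, conditional Jensen's inequality shows that $\bar\E W$ increases with the sample size. A Poisson variable with mean $\lambda d^2\le n(1-\delta/2)$ exceeds $n$ with probability at most $e^{-c_2n\delta^2}$. Hence $\bar\E W\ge2a$, where $a=c_1\delta^2/(4\log n)$. On the other hand, \eqref{eq:overlap} gives
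\[ \bar\E W\le a+\kappa^2\delta^2\,\bar\prob(W\ge a)+2n^{-3}. \]
So $\bar\prob(W\ge a)\ge c_3/\log n$. Moreover $\bar\prob(I\notin[1/n,n])\le(1+\delta^{-1/2})/n$. Dividing $[1/n,n]$ into dyadic intervals, we find $z$ with
\[ \bar\prob(W\ge a,\ z\le I<2z)\ge c_4/(\log n)^2. \]
The $\prob$-probability of this event is at least $c_4/\{2z(\log n)^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
For large $k$, apply Lemma~\ref{lem:spin} with $n_k=2^k$ to obtain $d_k$ and $z_k$. Put $J_k=\lceil z_k(\log n_k)^3\rceil$. The lemma forces $z_k\ge c(\log n_k)^{-2}$, so $J_k\le2z_k(\log n_k)^3$ for large $k$.

Using the digits of a mixed-radix expansion, attach to each $y\in[0,1]$ a triple $(u,v,s)\in\{1,\ldots,d_k\}^2\times\{\pm1\}$ for every pair $(k,i)$ with $i\le J_k$. Under $\ftrue$, these triples are independent and uniform. Let $\Pi^{k,i}$ be the prior \eqref{eq:spin} applied to triple $(k,i)$, and set
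\[ \Pi=\tfrac12\delta_{\ftrue}+\sum_k\frac{w_k}{J_k}\sum_{i=1}^{J_k}\Pi^{k,i},\qquad w_k\propto k^{-2},\quad\sum_kw_k=\tfrac12. \]
By independence, the probability that none of the $J_k$ copies satisfies the event in Lemma~\ref{lem:spin} is at most $n_k^{-c}$. This is summable, so almost surely a successful copy exists for all large $k$. At time $n_k$, its posterior weight is at least
\[ \frac{w_kz_k}{J_kI_{n_k}}\ge\frac{c_5}{(\log n_k)^5\,\sup_nI_n}, \]
where $I_n$ now refers to $\Pi$. The supremum is almost surely finite, because $I_n$ is a nonnegative martingale.

The contributions of different copies to $\fhat_n-1$ have integral zero and depend on different digits. They are therefore orthogonal in $L^2[0,1]$, and
\[ \|\fhat_{n_k}-1\|_2\ge c_6\,n_k^{-1/3}(\log n_k)^{-31/6}\big/\sup_nI_n. \]
Since $\fhat_n\le2$, we have $H(\ftrue,\fhat_n)\ge\|\fhat_n-1\|_2/3$, and the result follows.
\end{proof}

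We have not determined the worst possible exponent. For any prior with these density bounds and an atom at $\ftrue$, Lemma~\ref{lem:predict} with $m=1$ and $\tau=0$ gives $H(\ftrue,\fhat_n)=O_P(n^{-1/4})$. The exponent therefore lies between $1/4$ and $1/3$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In \emph{Proc.\ 49th IEEE Symposium on Foundations of Computer Science}, 793--802.

Bariletto, N. and Walker, S.~G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Bariletto, N. and Walker, S.~G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389.

Barron, A.~R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, 85--91. Springer.

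Barron, A.~R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.

Barron, A., Schervish, M.~J., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann.\ Statist.}, 27:536--561.

Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Ann.\ Statist.}, 47:39--66.

Bu, Y., Zou, S., and Veeravalli, V.~V. (2020). Tightening mutual information-based bounds on generalization error. \emph{IEEE J.\ Sel.\ Areas Inf.\ Theory}, 1:121--130.

Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann.\ Probab.}, 12:768--793.

Gelfand, A.~E. and Dey, D.~K. (1994). Bayesian model choice: asymptotics and exact calculations. \emph{J.\ Roy.\ Statist.\ Soc.\ B}, 56:501--514.

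Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Ann.\ Statist.}, 28:500--531.

Gr\"unwald, P.~D. and Kot{\l}owski, W. (2011). Bounds on individual risk for log-loss predictors. In \emph{Proc.\ 24th Annual Conference on Learning Theory}, 813--816.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Ann.\ Probab.}, 2:161--162.

Kleijn, B.~J.~K. (2021). Frequentist validity of Bayesian limits. \emph{Ann.\ Statist.}, 49:182--202.

Martin, R., Hong, L., and Walker, S.~G. (2012). A note on Bayesian convergence rates under local prior support conditions. arXiv:1201.3102.

Mukherjee, S., Niyogi, P., Poggio, T., and Rifkin, R. (2006). Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. \emph{Adv.\ Comput.\ Math.}, 25:161--193.

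Schwartz, L. (1965). On Bayes procedures. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 4:10--26.

Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. \emph{Ann.\ Statist.}, 29:687--714.

Szab\'o, B., van der Vaart, A.~W., and van Zanten, J.~H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann.\ Statist.}, 43:1391--1428.

Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses}, Volumes I and II. Springer.

Vehtari, A., Gelman, A., and Gabry, J. (2017). Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. \emph{Stat.\ Comput.}, 27:1413--1432.

Viana, L. and Bray, A.~J. (1985). Phase diagrams for dilute spin glasses. \emph{J.\ Phys.\ C}, 18:3037--3051.

Walker, S.~G. (2004). New approaches to Bayesian consistency. \emph{Ann.\ Statist.}, 32:2028--2043.

Walker, S.~G. and Hjort, N.~L. (2001). On Bayesian consistency. \emph{J.\ Roy.\ Statist.\ Soc.\ B}, 63:811--821.

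Walker, S.~G., Lijoi, A., and Pr\"unster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Ann.\ Statist.}, 35:738--746.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann.\ Statist.}, 34:2180--2210.

\endgroup
\end{document}
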